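# Sharp Correlated Rounding Bounds for Probabilistic Etail Order Fulfillment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the multi-item fulfillment model of Jasin and Sinha. A compact linear program (LP) prescribes the probability with which each item ships from each facility, and a correlated rounding must respect these probabilities. For an order of $n$ items spread over $K$ facilities, at most $d$ per item, the best known bound on the loss in fixed shipping cost is $\min\{B(n),\,1+\ln n,\,d\}$, where $B(n)\approx n/4$. We determine the optimal factor in all three parameters, up to an additive term logarithmic in the factor itself. For the worst order size we determine it exactly: it is $\max_{r\le d}r(K-r+1)/K$, which equals $B(K)$ when $d=K$. We also give an explicit bound strictly below both $1+\ln n$ and $d$ whenever $n,d\ge2$. Each upper bound yields an asymptotic competitive ratio for the dynamic problem. The lower bounds apply to policies that follow the LP's probabilities.

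## 1 Introduction

An online retailer that splits an order among several facilities pays a fixed charge for every box. Jasin and Sinha (2014) proposed to plan shipments with a compact LP and then assign each arriving order at random according to the plan. Following the plan's probabilities keeps inventory on track. Correlating the choices within an order keeps the number of boxes low. Their main theorem bounds the loss on an $n$-item order by the factor

$$B(n)=\frac{n+2}{4}\quad(n\text{ even}),\qquad B(n)=\frac{(n+1)^2}{4n}\quad(n\text{ odd}).$$

A small example shows what such a bound leaves out. Take five facilities and ten items, one for each triple of facilities, and split each item evenly over its triple. The LP charges $5/3$ boxes. Any assignment consistent with the plan needs three, so a factor of $1.8$ is lost. The best available guarantee for this order is $3$. We will see that no plan on five facilities loses more than $1.8$, however many items it has.

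This leads to our question: how does the best possible guarantee depend on the size of the order, the size of the network, and the number of facilities that share an item?

### 1.1 This paper and our contributions

Let $\alpha^*(n,K,d)$ be the optimal rounding factor for $n$ items and $K$ facilities, with at most $d$ facilities per item. We obtain three results.

1. *An exact answer in $K$ and $d$.* We compute $\max_n\alpha^*(n,K,d)$ for all $K$ and $d$. In particular, $B(n)$ can be replaced by $B(\min\{n,K\})$, and $B(K)$ is optimal for every $K$.
2. *An explicit bound in $n$ and $d$.* For $n,d\ge2$ it is strictly smaller than both $d$ and the harmonic number $H_n$. When fixed costs are uniform, it bounds the competitive ratio in terms of the mean order size alone.
3. *A formula for all regimes.* A two-variable optimization problem has a value $\Phi$ with $\alpha^*=\Phi\pm O(\ln(2+\Phi))$.

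The gains affect the leading constant. When $K=d\approx\ln n$, the previous bound is about four times the optimum. When $d\approx\ln n$ and $K\ge\ln^3n$, the optimum is asymptotic to $(1-1/e)\ln n$, against a previous bound of $\ln n$. When $K$ and $d$ are unrestricted, the leading term $\ln n$ cannot be improved.

Section 2 gives the model and Section 3 states the results. Sections 4–6 construct the roundings, and Section 7 proves the lower bounds.

### 1.2 Literature Review

The closest work is Ma (2023). He improved $B(n)$ to $1+\ln n$ using shared exponential clocks, and gave a second scheme with factor $d$. He showed that the first is of optimal order and that the second is tight when the other parameters are unrestricted. Zhao et al. (2020) obtained factor $1$ for two facilities. Amil et al. (2022) work with a different LP, and Chen et al. (2026) treat adversarial arrivals.

Several of our expressions have precedents in covering problems, where no marginals must be preserved. Balas (1984) proved that $B(K)$ is the sharp integrality gap for minimum-cardinality covers with $K$ sets. Saket and Sviridenko (2012) obtained the ratio $1+(d-1)(1-n^{-1/(d-1)})$ for set cover with frequency $d$ and sets of size at most $n$. Young (2000) obtained a harmonic bound for rounding the facility location LP. The product in our second bound appears in the independence bound of Caro and Tuza (1991).

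We also borrow techniques. Section 5 uses order sampling (Ohlsson 1998), with weights calibrated as in Aurenhammer et al. (1998). Section 6 uses Ma's clocks, a balancing step inspired by Knuth (1986), and standard entropy inequalities (Cover and Thomas 2006). The random instances in Section 7 are of a classical type (see Alon 1990).

## 2 Model Description

### 2.1 Basic Setting

There are $T$ periods. In each one, independently, at most one order arrives, and it has type $q$ (a set of items) and region $j$ with probability $\lambda_j^q$. Facility $k$ starts with $S_{ki}$ units of item $i$ and is not replenished. Facility 1 is a back-up with unlimited stock. Orders are shipped on arrival. Sending item $i$ from $k$ to $j$ costs $c_{kij}\ge0$, and each facility used for the order adds $b_{kj}\ge0$.

### 2.2 Asymptotic Scaling and Performance Measure

Multiply $T$ and all inventories by $\theta$. Let $C_\pi(\theta)$ be the cost of policy $\pi$ and $J^*(\theta)$ the optimal expected cost. The asymptotic competitive ratio of $\pi$ is $\limsup_{\theta\to\infty}\mathbf E[C_\pi(\theta)]/J^*(\theta)$.

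### 2.3 The Approximate LP and Its Roundings

The compact LP is

$$
\begin{aligned}
J^M_{LP}=\min\quad&T\sum_{q,j,k}\lambda_j^q\Big[\sum_{i\in q}c_{kij}u^q_{kij}+b_{kj}y^q_{kj}\Big]\\
\text{s.t.}\quad&T\sum_j\sum_{q\ni i}\lambda_j^qu^q_{kij}\le S_{ki},\qquad\sum_ku^q_{kij}=1,\qquad0\le u^q_{kij}\le y^q_{kj}.
\end{aligned}
$$

The time-averaged assignment probabilities of any policy are feasible, so $J^*(\theta)\ge\theta J^M_{LP}$. Fix an optimal solution with $y^q_{kj}=\max_{i\in q}u^q_{kij}$, and assume that its fixed cost is positive. Let $F$ be the probability distribution on triples $(q,k,j)$ proportional to $\lambda_j^qb_{kj}y^q_{kj}$.

For one pair $(q,j)$, the solution is a matrix $(u_{ki})$ whose columns $u_i$ are probability vectors, and $y_k=\max_iu_{ki}$. A *rounding* is a random assignment that sends item $i$ to facility $k$ with probability $u_{ki}$. It has *factor* $\alpha$ if

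$$P(\text{some item is sent to }k)\le\alpha y_k\qquad\text{for every }k.$$

For $1\le d\le K$, let $\alpha^*(n,K,d)$ be the least factor achievable for every $K\times n$ matrix of this kind with at most $d$ nonzero entries per column. For a vector $v$ and a set $A$, we write $v(A)=\sum_{k\in A}v_k$.

## 3 Improving the Bound

Define

$$G(K,d)=\max_{1\le r\le d}\frac{r(K-r+1)}K,\qquad h_d(n)=d\Big[1-\prod_{j=1}^n\frac{(d-1)j}{(d-1)j+1}\Big],$$

where $r$ is an integer and $h_d$ is interpolated linearly between integers. For $x,a\ge0$ with $x+a\le1$, let

$$I(x,a)=(1-x-a)\ln(1-x-a)-(1-x)\ln(1-x)-(1-a)\ln(1-a).$$

This is the mutual information between the indicators of two disjoint events of probabilities $x$ and $a$. Finally, set

$$\Phi(L,K,d)=\max\{Kxa:\ x,a\ge0,\ x+a\le1,\ Ka\le d,\ K\,I(x,a)\le L\}.$$

**Theorem 1** *Let $n\ge1$ and $1\le d\le K$.*

*(a) $\alpha^*(n,K,d)\le G(K,d)$. Equality holds when $n\ge\binom Kr$, where $r=\min\{d,\lceil K/2\rceil\}$.*

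*(b) $\alpha^*(n,K,d)\le h_d(n)$. More precisely, some rounding uses each facility $k$ with $y_k>0$ with probability at most $y_kh_d(n_k)$, where $n_k=\sum_iu_{ki}/y_k\le n$.*

*(c) There is an absolute constant $C$ such that, with $\Phi=\Phi(\ln n,K,d)$,*

$$|\alpha^*(n,K,d)-\Phi|\le C\ln(2+\Phi).$$

Note that $G(K,d)=B(K)$ for $d\ge\lceil K/2\rceil$. Table 1 compares parts (a) and (b) with the earlier bounds.

| $(n,K,d)$ | $(5,3,2)$ | $(10,5,5)$ | $(20,6,3)$ | $(10,100,3)$ | $(20,100,5)$ |
|---|---|---|---|---|---|
| $\min\{B(n),1+\ln n,d\}$ | 1.80 | 3.00 | 3.00 | 3.00 | 4.00 |
| Theorem 1 | 1.33* | 1.80* | 2.00* | 2.19 | 2.87 |

Table 1: Rounding factors. A star marks an optimal value.

We now return to the dynamic problem. Let $K_{qj}$ be the number of facilities that the LP uses for $(q,j)$, and let $d_{qj}$ be the largest number that it uses for one item of that order. Our policy draws a fresh rounding for each order and redirects out-of-stock items to facility 1.

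**Theorem 2** *The roundings can be chosen so that*

$$\limsup_{\theta\to\infty}\frac{\mathbf E[C_\pi(\theta)]}{J^*(\theta)}\le\mathbf E_F\big[\alpha^*(|q|,K_{qj},d_{qj})\big].$$

*For each fixed $\varepsilon>0$, a policy with expected polynomial time per order attains this bound with $\alpha^*$ replaced by $\varepsilon$ plus the least upper bound in Theorem 1.*

*If $b_{kj}$ has the same value on all pairs $(k,j)$ used by the LP, then the rounding of Theorem 1(b) gives ratio at most $h_d(\mathbf E|Q|)$. Here $d=\max d_{qj}$, and $\mathbf E|Q|$ is the mean size of an arriving order.*

For example, with uniform fixed costs and $1.5$ items per order on average, the ratio is at most $1.25$, whatever the distribution of order sizes. Theorem 2 is proved in the appendix.

## 4 Small Networks

We prove the upper bound in Theorem 1(a) by removing one or two facilities at a time. For the induction we allow *partial instances*. These consist of a cap vector $y\ge0$ and columns $0\le u_i\le y$, each with sum at most $1$ and at most $d$ nonzero entries. An item stays unassigned with the leftover probability, and factors are measured against the caps. Set $G(K,d)=B(K)$ for $d>K$. Then $G$ is nondecreasing in $K$.

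### 4.1 Removing Facilities

**Lemma 1** *Let $z\ge0$ be a random vector with finitely many values such that $\mathbf E\min\{1,z(A)\}\ge\min\{1,y(A)\}$ for all $A$. Then each column $u_i$ is the mean of a vector $u_i(z)$ with $0\le u_i(z)\le z$ and sum at most $1$.*

**Proof.** Build a network with an arc of capacity $u_{ki}$ from the source to each facility $k$. Join $k$ to each value $\zeta$ of $z$ with capacity $P(z=\zeta)\zeta_k$, and join $\zeta$ to the sink with capacity $P(z=\zeta)$. A cut whose source side contains exactly the facilities in $A$ has capacity at least

$$u_i(A^c)+\mathbf E\min\{1,z(A)\}\ge u_i(A^c)+u_i(A).$$

So some flow saturates the source arcs. Divide the flow entering $\zeta$ by $P(z=\zeta)$ to get $u_i(\zeta)$. ■

The new columns are nonnegative with mean $u_i$, so their supports lie in that of $u_i$.

**Lemma 2** *Let $R$ be a set of facilities. Let $Z\subseteq R$ be a random set of "closed" facilities with $P(A\subseteq Z)\le(1-y(A))^+$ for all $A\subseteq R$. Put $z_k=0$ on $Z$, $z_k=1$ on $R\setminus Z$, and $z_k=y_k/(1-y(Z))$ outside $R$. Then $z$ satisfies the hypothesis of Lemma 1.*

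**Proof.** The assumption forces $y(Z)<1$. Write $A_1=A\cap R$ and $A_2=A\setminus R$. The quantity $(1-z(A))^+$ vanishes unless $A_1\subseteq Z$. In that case it is at most $\big(1-y(A_2)/(1-y(A_1))\big)^+$. Multiplying by $P(A_1\subseteq Z)$ gives $\mathbf E(1-z(A))^+\le(1-y(A))^+$, as required. ■

These lemmas define an operation that we call *peeling $R$*.

---

**Peeling**

1. Draw $Z$ and replace each column by $u_i(z)$.
2. Round the partial instance outside $R$, with caps $z$.
3. If item $i$ is still unassigned, send it to $k\in R\setminus Z$ with probability $u_{ki}(z)/(1-u_i(z)(R^c))$.

---

Peeling preserves the marginals, and $k\in R$ is used with probability at most $P(k\notin Z)$. If line 2 has factor $\beta(Z)$, then each $l\notin R$ is used with probability at most

$$y_l\,\mathbf E\Big[\frac{\beta(Z)}{1-y(Z)}\Big].\tag{1}$$

One more lemma, proved in the appendix, lets us reduce $d$.

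**Lemma 3** *Let $d\ge2$ and $1/d\le m<1$. Every $u\in[0,m]^d$ with sum at most $1$ is a convex combination of vectors $v$ that satisfy $0\le v\le u/(1-m)$, have sum at most $1$, and have a zero coordinate.*

### 4.2 The Proof

We show by induction on $K$ that every partial instance has a rounding with factor $\alpha=G(K,d)$.

For the base cases, draw one uniform $\chi\in[0,1]$. If $d=1$, send $i$ to its facility $k$ when $\chi<u_{ki}$. If $K=2$, send $i$ to the first facility when $\chi<u_{1i}$ and to the second when $\chi>1-u_{2i}$. Both rules have factor $1$. Now let $K\ge3$ and $d\ge2$, and put $m=\max_ky_k$, which we may assume positive.

**STEP 1: Normalization.** Suppose $d\le K/2$ and $m<1/d$. With probability $dm$, divide all columns and caps by $dm$; otherwise assign nothing. The scaled columns have sum at most $1$. Thus we may assume $m\ge1/d$ whenever $d\le K/2$.

If some $y_k\ge1/\alpha$, peel $\{k\}$ with $Z=\emptyset$. This succeeds because $G(K-1,d)\le\alpha$. So we may also assume $\alpha m<1$.

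**STEP 2: $d\le K/2$, or $K$ is odd.** Let $r=\min\{d,(K+1)/2\}$ and $s=K-r+1$, so that $\alpha=rs/K$. Peel a facility $k$ with $y_k=m$, closing it with probability $1-\alpha m$. We claim that the factors

$$\beta_1=\frac{r(s-1)}{K-1}\quad(k\text{ open}),\qquad\beta_2=\frac{(r-1)s}{K-1}\quad(k\text{ closed})$$

are available for the remaining facilities.

If $K$ is odd and $d>K/2$, both equal $B(K-1)$, and induction applies.

If $d\le K/2$, then $\beta_1=G(K-1,d)$ and $\beta_2=G(K-1,d-1)$. So we need every column to have at most $d-1$ nonzero entries when $k$ is closed. This is automatic if $u_{ki}>0$. If $u_{ki}=0$, we bypass Lemma 1. We keep $u_i$ when $k$ is open, and we draw a vector $v$ with mean $u_i$ from Lemma 3 when $k$ is closed. Since $v\le y/(1-m)$, the caps are respected.

Expanding with $K=r+s-1$ gives

$$\alpha-\alpha m\beta_1-\frac{(1-\alpha m)\beta_2}{1-m}=\frac{\alpha(s-1)(1-rm)^2}{r(K-1)(1-m)}\ge0.$$

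By (1), the rounding has factor $\alpha$.

**STEP 3: $K=2r$ and $d>r$.** Here $r\ge2$ and $\alpha=(r+1)/2$, and any $K-2$ facilities admit factor $B(K-2)=r/2$.

Consider a pair of facilities, labeled 1 and 2, and let $\sigma=y_1+y_2$. Open them with probabilities $\alpha y_1$ and $\alpha y_2$, coupled so that both are closed with probability $(1-\alpha\sigma)^+$. Lemma 2 applies. By (1), it suffices to find a pair with

$$\Psi:=\mathbf E\Big[\frac1{1-y(Z)}\Big]\le\frac{r+1}r.$$

*Case (i): some pair has $\sigma\ge2/r$ or $\sigma=2/(r+1)$.* Then $\alpha\sigma\ge1$, so at most one of the two is closed. Hence $\Psi=1+\varphi(y_1)+\varphi(y_2)$, where

$$\varphi(t)=\frac{t(1-\alpha t)}{1-t}=\alpha t+\alpha-1-\frac{\alpha-1}{1-t}.$$

This function is concave and equals $1/(2r)$ at both $t=1/(r+1)$ and $t=1/r$. It is therefore at most $1/(2r)$ for $t\ge1/r$. So $\Psi\le1+2\varphi(\sigma/2)\le1+1/r$.

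*Case (ii): some pair has $\sigma\le2/(r+2)$.* Then $\alpha\sigma<1$, and

$$\Psi=\frac{\alpha y_1}{1-y_2}+\frac{\alpha y_2}{1-y_1}+\frac{1-\alpha\sigma}{1-\sigma}=\alpha\Big[2-\frac{(2-\sigma)(1-\sigma)}{1-\sigma+y_1y_2}\Big]+\frac{1-\alpha\sigma}{1-\sigma}.$$

For fixed $\sigma$, this is largest at $y_1=y_2=t:=\sigma/2$. There it equals

$$\frac{r+1}r-\frac{(1-(r+1)t)(1-(r+2)t)}{r(1-t)(1-2t)}\le\frac{r+1}r.$$

*Case (iii): neither applies.* Then $y$ lies in the interior of the set $\Pi$ of vectors whose pair sums all belong to $[2/(r+2),\,2/r]$. Writing a coordinate in terms of three pair sums shows that $\Pi$ is bounded and that its coordinates are at least $2/(r+2)-1/r\ge0$.

Let $y^\circ$ be the constant vector with entries $1/(r+1)$. Then $y\ne y^\circ$. Extend the ray from $y^\circ$ through $y$ until it meets the boundary of $\Pi$ at $y'$. For $z$ on the segment $[y^\circ,y']$:

- $z(A)\le1$ if $|A|\le r$, and $z(A)\ge1$ if $|A|\ge r+2$, by averaging pair sums and using $z\ge0$;
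- $z(A)-1$ does not change sign if $|A|=r+1$, because $y^\circ(A)=1$.

Thus $\min\{1,z(A)\}$ is affine on the segment for every $A$. Apply Lemma 1 to the random $z\in\{y^\circ,y'\}$ with mean $y$. Each resulting instance is covered by Step 1, Case (i), or Case (ii). Facility $k$ is then used with probability at most $\alpha\mathbf Ez_k=\alpha y_k$. ■

**Remark.** Part (a) implies the bound $B(n)$ of Jasin and Sinha. Split each facility $k$ into layers, one for each nonempty level set $\{i:u_{ki}>t\}$, weighted by the length of the corresponding range of $t$. The weights of facility $k$ sum to $y_k$. The weight vector satisfies $n$ equations, one per item, so it is the mean of a random nonnegative solution with at most $n$ nonzero entries. Round that solution, treating layers as facilities.

## 5 Sparse Networks

We next prove Theorem 1(b). The case $d=1$ was handled above, so let $d\ge2$.

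---

**Calibrated Race**

Input: for each item $i$, weights $w_{ki}>0$ on the support of $u_i$.

1. Draw one independent uniform $U_k\in[0,1]$ per facility.
2. Send item $i$ to the facility in its support that minimizes $U_k/w_{ki}$.

---

**Choosing the Weights.** Fix $i$ and consider, over the support of $u_i$, the convex function

$$\Gamma(t)=\mathbf E\max_k(t_k-\ln U_k)-\sum_ku_{ki}t_k.$$

It is unchanged when a constant is added to all $t_k$, and it is at least $(\min_ku_{ki})(\max t-\min t)$. So it has a minimizer. Its $k$-th partial derivative is the probability that $k$ wins under weights $w=e^t$, minus $u_{ki}$. The minimizer therefore gives exact marginals.

**The Proof.** Fix $k$ and consider the items with $u_{ki}>0$. Given $U_k=v$, item $i$ chooses $k$ with probability

$$f_i(v)=\prod_{l\ne k}(1-vw_{li}/w_{ki})^+,$$

where $l$ ranges over its support. Set $f_i(v)=0$ for $v>1$, so that $\int_0^\infty f_i=u_{ki}$.

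Given $U_k$, the events that the various items avoid $k$ are decreasing in the other $U_l$. Decreasing events of independent variables are positively correlated (Harris 1960). Hence

$$P(k\text{ is used})\le\int_0^\infty\Big[1-\prod_i(1-f_i(v))\Big]dv.\tag{2}$$

Compare $f_i$ with $g_i(v)=\big((1-v/(du_{ki}))^+\big)^{d-1}$, which has the same integral. Where $f_i$ is positive, $f_i^{1/(d-1)}$ is a geometric mean of $d-1$ affine functions, some possibly constant. It is therefore concave there, and it equals $1$ at $v=0$. It follows that $f_i\ge g_i$ up to some point and $f_i\le g_i$ afterwards.

Consequently $\int f_i\psi\le\int g_i\psi$ for every bounded nondecreasing $\psi$. The product over the other items in (2) is such a function. So replacing each $f_i$ by $g_i$ in turn can only increase the right side of (2). We obtain

$$P(k\text{ is used})\le\mathbf E\max_iu_{ki}W_i,$$

where the $W_i$ are independent with $P(W_i>t)=(1-t/d)^{d-1}$ on $[0,d]$.

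A beta integral gives, for integers $n$,

$$\mathbf E\max_{i\le n}W_i=\int_0^d\Big[1-\big(1-(1-t/d)^{d-1}\big)^n\Big]dt=h_d(n).\tag{3}$$

In particular, $h_d$ is increasing and concave. Let $N(t)$ be the number of items with $u_{ki}>t$. Since $\max_iu_{ki}W_i\le\int_0^{y_k}\max_{i:u_{ki}>t}W_i\,dt$, Jensen's inequality yields

$$P(k\text{ is used})\le\int_0^{y_k}h_d(N(t))\,dt\le y_kh_d(n_k).\qquad■$$

We have $h_d(1)=1$, and for $n\ge2$,

$$h_d(n)-h_d(n-1)\le\frac{d-1}{(d-1)n+1}<\frac1n.$$

Thus $h_d(n)<\min\{d,H_n\}$ for $n,d\ge2$, and $H_n<1+\ln n$. Bounding the integrand in (3) by $\min\{1,n(1-t/d)^{d-1}\}$ also gives

$$h_d(n)\le1+(d-1)(1-n^{-1/(d-1)})\le1+d(1-n^{-1/d}).\tag{4}$$

## 6 General Setting

We now prove the upper bound in Theorem 1(c). The following properties of $\Phi$ are proved in the appendix.

**Lemma 4** *Let $L\ge0$, $\Phi=\Phi(L,K,d)$, $\mu=\min\{L,d\}$, and $\Delta=d(1-e^{-L/d})$.*

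*(i) Suppose $x_k,a_k\ge0$ and $x_k+a_k\le1$ for $k=1,\dots,K$. If $\sum_ka_k\le d$ and $\sum_kI(x_k,a_k)\le L$, then $\sum_kx_ka_k\le\Phi$.*

*(ii) $\Phi(L+\ell,K,d)\le\Phi+\ell$ for $\ell\ge0$.*

*(iii) $\mu/4\le\Phi\le\Delta\le\mu$.*

*(iv) If $L\ge1$ and $K'\ge\mu^3$ is an integer, then $\Phi(L,K',\min\{d,K'\})\ge\Delta-3/2$.*

Put $L=\ln n$. Part (c) is trivial if $n\le2$ or $K=1$, so assume $L\ge1$ and $K\ge2$. If $K\ge\mu^3$, then (4) and Lemma 4(iv) give $\alpha^*\le\Phi+5/2$. Otherwise $K<(4\Phi)^3$, and it is enough to prove

$$\alpha^*\le\Phi+O(\ln K).\tag{5}$$

The usage probabilities of all roundings of a given matrix form a polytope. By separation, it suffices to find, for each cost vector $b\ge0$, a rounding with expected fixed cost at most $(\Phi+O(\ln K))\,b\cdot y$.

### 6.1 Sampling Within a Budget

Our tool is a random set that stays within a budget and is still close to an independent sample. For $x\in[0,1]^K$, let $P_x$ be the law of a set that contains each $k$ independently with probability $x_k$.

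**Lemma 5** *Let $b\ge0$, and let $M$ be a positive integer such that every $Mx_k$ is an integer. There are random sets $S^-\subseteq S$ with $|S\setminus S^-|\le1$ such that:*

- *$P(k\in S)=x_k$, and $S^-$ contains every $k$ with $x_k=1$;*
- *$b(S^-)\le b\cdot x$ always;*
- *$P(S=A)\le M^2(K+1)^2P_x(A)$ for every set $A$.*

**Proof.** Draw independent uniform $U_k\in\{0,\dots,M-1\}$. For $\xi=0,\dots,M-1$, let

$$S_\xi=\{k:(U_k+\xi)\bmod M<Mx_k\}.$$

Each $k$ lies in exactly $Mx_k$ of these sets, so the numbers $e_\xi=b(S_\xi)-b\cdot x$ average to zero. The uniform law on $\xi$ is therefore a mixture of laws of two kinds:

- a single atom $\xi$ with $e_\xi=0$;
- two atoms $\xi,\xi'$ with weights $p,1-p$, where $e_\xi>0>e_{\xi'}$ and $pe_\xi+(1-p)e_{\xi'}=0$.

Draw a component of this mixture. For the first kind, take $S=S^-=S_\xi$.

For the second kind, let $g_k=b_k(\mathbf 1\{k\in S_\xi\}-\mathbf 1\{k\in S_{\xi'}\})$ and $\gamma=\sum_kg_k>0$. Then $b(S_{\xi'})+p\gamma=b\cdot x$. Extend $g$ to all integers with period $K$, and define $V$ by $V(0)=0$ and $V(t)-V(t-1)=g_t$. Let $t(\eta)$ be the least integer $t$ with $V(t)\ge\eta$. Since $V(t+K)=V(t)+\gamma$, we have $t(\eta+\gamma)=t(\eta)+K$.

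Draw $\eta$ uniformly from $[0,\gamma)$. Let $\mathcal J$ be the set of residues modulo $K$ of the integers in $(t(\eta),\,t(\eta+p\gamma)]$, and put

$$S=(S_\xi\cap\mathcal J)\cup(S_{\xi'}\setminus\mathcal J).$$

An integer $t$ lies in that interval exactly when $\max_{t'<t}V(t')\in[\eta,\eta+p\gamma)$. This running maximum increases by $\gamma$ when $t$ increases by $K$. Hence each $k$ belongs to $\mathcal J$ with probability $p$. Averaging over the mixture gives $P(k\in S)=x_k$.

If $\mathcal J$ is empty, take $S^-=S=S_{\xi'}$. Otherwise let $k^*$ be the residue of $t^*=t(\eta+p\gamma)$. Then $g_{k^*}>0$, so $k^*\in S_\xi\setminus S_{\xi'}$ and $x_{k^*}<1$. For $S^-=S\setminus\{k^*\}$,

$$b(S^-)=b(S_{\xi'})+V(t^*-1)-V(t(\eta))<b(S_{\xi'})+p\gamma=b\cdot x.$$

Finally, $S$ is always one of the sets $(S_\xi\cap\mathcal J)\cup(S_{\xi'}\setminus\mathcal J)$ with $\mathcal J$ a cyclic interval. There are at most $M^2(K+1)^2$ triples $(\xi,\xi',\mathcal J)$, and each fixed triple gives a set with law $P_x$. A union bound proves the last property. ■

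### 6.2 The Proof

Let $M=K^2$, $\delta=1/M$, and $\Lambda=8\ln(K+1)$. Define $\tau$ by

$$\tau(1-1/K)=\Phi+\Lambda+2.$$

Since $\Phi\le K/4$, we have $\tau=\Phi+O(\ln K)$.

**STEP 1: Sampling.** Call $C_i=\{k:u_{ki}\ge\delta\}$ the *core* of item $i$. Then $|C_i|\le d$ and $y(C_i)\ge1-1/K$. Set

$$x_k=\min\{1,\lceil M\tau y_k\rceil/M\}\quad\text{if }y_k\ge\delta,$$

and $x_k=0$ otherwise. Then $x\le(\tau+1)y$. Each core either contains a facility with $x_k=1$ or has $x(C_i)\ge\Phi+\Lambda+2$. Draw $S$ and $S^-$ from Lemma 5.

**STEP 2: Meeting every core.** If $S^-$ misses some core, let $R=C_i\setminus S$ for the first such $i$. Otherwise let $R=\emptyset$. The set $R$ is disjoint from $S$ and has at most $d$ elements. It is determined by $i$ and $S\setminus S^-$, so it takes at most $2n(K+1)$ values.

Put $a_k=P(k\in R)$, and write $\mathsf H$ for entropy. The events $k\in S$ and $k\in R$ are disjoint. By data processing and subadditivity,

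$$\sum_kI(x_k,a_k)\le\sum_k\mathsf H(\mathbf 1_{k\in S})-\mathsf H(S\mid R)\le\Big[\sum_k\mathsf H(\mathbf 1_{k\in S})-\mathsf H(S)\Big]+\mathsf H(R).$$

Because $S$ has marginals $x$, the bracket is the relative entropy of its law with respect to $P_x$. By Lemma 5, it is at most $\ln(M^2(K+1)^2)$. The right side is thus at most $L+\Lambda$. Lemma 4(i) and (ii) give

$$\mathbf E[x(R)]=\sum_kx_ka_k\le\Phi+\Lambda.$$

Whenever $S^-$ misses a core, however, $x(R)\ge\Phi+\Lambda+1$. So $S^-$ meets every core with probability at least $1/(\Phi+\Lambda+1)$. Resample until it does, and call the result $S^*$. Its cost is at most $(\tau+1)\,b\cdot y$.

**STEP 3: Restoring the marginals.** Choose $k(i)\in S^*\cap C_i$ for each item, and define the probability vector

$$u'_{ki}=\frac{u_{ki}-\delta\,\mathbf 1\{k=k(i)\}}{1-\delta}\le2y_k.$$

Draw independent unit exponentials $E_k$. If $\min_kE_k/u'_{ki}\le\ln(1/\delta)$, send $i$ to the minimizing facility. Otherwise send it to $k(i)$.

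The minimum is a unit exponential. It is independent of the minimizer, which has law $u'_i$. So item $i$ goes to $k(i)$ by the second rule with probability $\delta$, and its overall law is exactly $u_i$.

A facility outside $S^*$ is used only if $E_k\le2y_k\ln(1/\delta)$, which has probability at most $4y_k\ln K$. The expected fixed cost is at most $(\tau+1+4\ln K)\,b\cdot y$. This proves (5). ■

## 7 Limits on Competitive Ratio

Both lower bounds use the same construction. Give each item a set of $r\le d$ facilities and split it evenly among them, so that $\sum_ky_k\le K/r$. If no $s$ facilities meet all these sets, then every rounding uses at least $s+1$ facilities. Hence

$$\alpha^*\ge r(s+1)/K.\tag{6}$$

**Equality in Theorem 1(a).** Use all $\binom Kr$ sets, with repetitions if needed, and take $s=K-r$. The choice $r=\min\{d,\lceil K/2\rceil\}$ gives $G(K,d)$.

**Lower bound in Theorem 1(c).** We first show that

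$$\alpha^*\ge\Phi-2\ln(K+1)-1.\tag{7}$$

Let $L'=L-2\ln(K+1)$. If $L'<0$, then (7) follows from $\Phi\le L$. Otherwise let $(x,a)$ attain $\Phi(L',K,d)$, and put $r=\lfloor Ka\rfloor$ and $s=\lfloor Kx\rfloor$. If $r=0$, then $Kxa<1$, and (7) follows from Lemma 4(ii).

For $r\ge1$, choose the $n$ sets independently and uniformly. We use the standard estimate $e^{m\mathsf H(r/m)}/(m+1)\le\binom mr\le e^{m\mathsf H(r/m)}$, where $\mathsf H$ is the binary entropy. Since $I$ is increasing in both arguments, a random $r$-set avoids a fixed $s$-set with probability

$$\frac{\binom{K-s}r}{\binom Kr}\ge\frac{e^{-K\,I(s/K,\,r/K)}}{K+1}\ge\frac{e^{-L'}}{K+1}=\frac{K+1}n.$$

So the probability that some $s$-set meets all $n$ sets is at most $2^Ke^{-(K+1)}<1$. By (6), $\alpha^*\ge(Ka-1)x\ge\Phi(L',K,d)-1$. Lemma 4(ii) now gives (7).

If $K<\mu^3$, then $K<(4\Phi)^3$ and we are done. Otherwise use only $K'=\lceil\mu^3\rceil$ facilities. By (7) and Lemma 4(iii) and (iv),

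$$\alpha^*\ge\Delta-\tfrac52-2\ln(K'+1)\ge\Phi-O(\ln(2+\Phi)).$$

This completes the proof of Theorem 1. ■

**Scope of the lower bounds.** These instances also limit the dynamic ratio. Use one region and one order type, with ample stock and unit fixed costs. Let variable costs be zero on each item's set and prohibitive elsewhere. Let $v\le K/r$ be the LP cost per order.

Add a back-up facility with zero variable costs and fixed cost $v+\varepsilon$. An LP solution that uses it to extent $t>0$ costs at least $t(v+\varepsilon)+(1-t)v>v$, so the LP avoids it. A policy that follows the LP's marginals then pays at least $s+1$ per order, while the optimal policy pays at most $v+\varepsilon$.

This argument does not restrict other policies. In particular, the exponential-size LP of Jasin and Sinha remains asymptotically optimal when it can be solved.

## 8 Conclusion

The loss from correlated rounding is now known exactly as a function of $K$ and $d$, and to first order as a function of $n$, $K$, and $d$ together. We have not determined $\alpha^*$ exactly for orders smaller than the threshold in Theorem 1(a), nor have we optimized the constant in Theorem 1(c). Exact values for small orders in large networks would be the most useful next step.

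## APPENDIX A: Proofs

**Proof of Lemma 3.** Since $dm\ge1$, we can raise the coordinates of $u$ within $[0,m]$ until they sum to $1$. A decomposition of the raised vector yields one of $u$ by scaling coordinates down. So assume that $u$ sums to $1$.

Take any linear functional $c$, and order the coordinates so that $c_1\ge\dots\ge c_d$. Define $v$ by

$$v_1+\dots+v_j=\min\{1,(u_1+\dots+u_j)/(1-m)\}.$$

Then $0\le v\le u/(1-m)$ and $v$ sums to $1$. Also $v_d=0$, because $u_d\le m$. The partial sums of $v$ dominate those of $u$, so $c\cdot v\ge c\cdot u$. Hence no hyperplane separates $u$ from the convex hull of the admissible vectors. ■

**Proof of Lemma 4.** We use

$$I(x,a)=\int_0^x\!\!\int_0^a\frac{dt\,ds}{1-s-t}=\int_0^a-\ln\Big(1-\frac x{1-t}\Big)dt.\tag{8}$$

(i) Since $I$ is symmetric, swapping $x_k$ and $a_k$ where necessary lets us assume $a_k\le x_k$. With $z=xa$, the pairs $(z_k,a_k)$ then lie in the convex set $D=\{(z,a):a^2\le z\le a(1-a)\}$. We claim that $I(z/a,a)$, extended continuously by $0$ at the origin, is convex on $D$.

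By (8), $I$ is a power series with positive symmetric coefficients, and each monomial contains both variables. It is therefore a positive combination of the convex functions $z^p$ and the functions

$$X+Y,\qquad X=z^ma^{-j},\quad Y=z^pa^j,\qquad p,j\ge1,\quad m=p+j.$$

On $D$ we have $X\ge Y$. Multiplying the Hessian of $X+Y$ on both sides by $\operatorname{diag}(z,a)$ gives

$$(X-Y)\begin{pmatrix}m(m-1)&-mj\\-mj&j(j+1)\end{pmatrix}+Y\begin{pmatrix}m(m-1)+p(p-1)&-j^2\\-j^2&2j^2\end{pmatrix}.$$

Both matrices have positive diagonals. The first has determinant $mj(p-1)\ge0$. The second has nonnegative determinant because $m(m-1)\ge j^2$. This proves the claim.

Let $(\bar z,\bar a)$ be the average of the $(z_k,a_k)$. The case $\bar a=0$ is trivial. Otherwise Jensen's inequality shows that $(\bar z/\bar a,\bar a)$ is feasible for $\Phi$, with value $\sum_kz_k$.

(ii) By (8), $\partial I/\partial x\ge a$. Start from an optimizer for $L+\ell$. If its value exceeds $\ell$, lower $x$ until $Kxa$ has dropped by $\ell$. Then $K\,I$ drops by at least $\ell$.

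(iii) By (8), $I$ is convex in $a$, and

$$-a\ln(1-x)\le I(x,a)\le-a\ln\Big(1-\frac x{1-a}\Big).\tag{9}$$

The point $x=1/2$, $a=\mu/(2K)$ has $K\,I\le2Ka\,I(\tfrac12,\tfrac12)=\mu\ln2\le L$. So $\Phi\ge\mu/4$.

For a feasible point with $\rho=Ka>0$, (9) gives $Kxa\le\rho(1-e^{-L/\rho})$. This expression increases with $\rho\le d$, so $\Phi\le\Delta$. Clearly $\Delta\le\mu$.

(iv) Let $\rho=\min\{d,L^2\}$, so that $\rho\le\mu^2\le K'$. By (9), the point $a=\rho/K'$, $x=(1-a)(1-e^{-L/\rho})$ is feasible. Its value is $(1-\rho/K')\Delta'$, where $\Delta'=\rho(1-e^{-L/\rho})\le\mu$.

Either $\rho=d$ and $\Delta'=\Delta$, or $\rho=L^2$ and $\Delta'\ge L-1/2\ge\Delta-1/2$. Since $\rho\Delta'/K'\le1$, the result follows. ■

**Proof of Theorem 2.** The number of units of item $i$ planned for facility $k$ is binomial, with mean at most $\theta S_{ki}$ and variance at most $\theta T$. So the expected number of redirected units is $O(\sqrt\theta)$. Each adds at most $\max_{i,j}(c_{1ij}+b_{1j})$ to the cost.

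Write $J^M_{LP}=J_c+J_b$ for the variable and fixed parts. Suppose the rounding for $(q,j)$ has expected fixed cost at most $\sum_k\alpha_{qkj}b_{kj}y^q_{kj}$, with all $\alpha_{qkj}\ge1$. Since the marginals are exact,

$$\mathbf E[C_\pi(\theta)]\le\theta\big(J_c+\mathbf E_F[\alpha_{qkj}]\,J_b\big)+O(\sqrt\theta).$$

Dividing by $J^*(\theta)\ge\theta(J_c+J_b)$ bounds the ratio by $\mathbf E_F[\alpha_{qkj}]$. This proves the first claim.

For uniform fixed costs, take $\alpha_{qkj}=h_d(n_k)$. Because $\sum_ky^q_{kj}\ge1$,

$$\mathbf E_F[n_k]=\frac{\sum_{q,j}\lambda_j^q|q|}{\sum_{q,j}\lambda_j^q\sum_ky^q_{kj}}\le\mathbf E|Q|.$$

The last claim follows because $h_d$ is increasing and concave.

It remains to check running times. We assume that uniform and exponential variables can be sampled.

*Section 4.* Only one branch is followed, through at most $K$ peelings. Each needs $O(n)$ maximum flows and small LPs; Lemma 3 is an LP over the convex hull of $d$ explicit polytopes. To control bit lengths, round the columns before each peeling to a grid of width $\eta=1/N$, with $N$ a large integer, and raise the caps to the grid. Systematic rounding does this without bias, keeps column sums at most $1$, and does not enlarge supports. Usage probabilities rise by $O(K^2\eta)$ in total, and we take $\eta$ small relative to $\varepsilon$ times the least positive $y_k$.

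*Section 5.* The function $\Gamma$ is convex with a Lipschitz gradient, given by integrals of explicit polynomials. A facility wins with probability at most $w_k/\max_lw_l$, so a minimizer lies in a box of side $\ln(1/\min_ku_{ki})$. The ellipsoid method therefore finds weights whose marginals $\tilde u$ satisfy $|\tilde u_{ki}-u_{ki}|\le\eta^2u_{ki}$. With probability $\eta$, let item $i$ ignore the race and draw from the probability vector $(u_i-(1-\eta)\tilde u_i)/\eta\le2u_i$. This restores exact marginals and adds $O(\eta n)$ to the factor.

*Section 6.* The policy needs a rounding only for the known vector $(b_{kj})_k$, so the separation argument is not used. It suffices to overestimate $\Phi$ by at most $1$, and by the proof of Lemma 4(i) this is a convex program in two variables. Step 2 succeeds after $O(K)$ samples in expectation. ■
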